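# Matching Upper and Lower Bounds for Best-Arm Identification with a Fixed Budget in Non-Parametric Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier, Garivier and Stoltz (2023) bounded the error probability of the successive-rejects strategy, for arbitrary distributions over $[0,1]$, in terms of infima $\mathcal L_{\inf}$ of Kullback–Leibler divergences. Their lower bounds do not match this upper bound. We obtain matching bounds for every number $K$ of arms. First, their upper bound is exactly minimax optimal, including its logarithmic factor. Second, among the strategies that achieve it there is a best one, which we call the catch-up strategy. It satisfies an explicit instance-dependent bound that can exceed the error exponent of successive rejects by a factor of order $\ln K$. Among bounds that do not deteriorate when a problem becomes easier, this bound is exactly optimal on all problems simultaneously. The proof uses a non-stationary change of measure, as the usual stationary one is not tight. When the range of the rewards is unknown, we also prove a lower bound at each non-degenerate problem itself, within a factor $6/5$ of the upper bound.

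## 1. Introduction and brief literature review

A $K$-armed bandit problem is a tuple $\underline\nu=(\nu_1,\dots,\nu_K)$ of distributions, with expectations $\mu_1,\dots,\mu_K$. All problems below have a unique optimal arm $a^\star$, with distribution $\nu^\star$ and expectation $\mu^\star$. We consider two models: the set $\mathcal P[0,1]$ of all distributions over $[0,1]$, and the set $\mathcal P_{\rm b}$ of all distributions over $\mathbb R$ with bounded support.

A strategy with budget $T$ makes $T$ successive pulls, possibly using auxiliary randomization. Each pull returns an independent reward from the chosen arm. The strategy then recommends an arm $I_T$. We write $N_a$ for the number of pulls of arm $a$.

**Best-arm identification with a fixed budget.** A sequence of strategies indexed by $T$ is evaluated by its error exponent
$$
R(\underline\nu)=-\limsup_{T\to\infty}\frac1T\ln \mathbb P_{\underline\nu}(I_T\neq a^\star).
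$$
As in Barrier et al. (2023), "upper bound" and "lower bound" refer to the probability of error, so an upper bound reads $R\ge B$. With fixed confidence, a single strategy matches an instance-dependent lower bound on all problems of a one-parameter exponential family (Garivier and Kaufmann, 2016). Barrier et al. (2023) aimed at a non-parametric, fixed-budget theory of this kind and left the matching of their bounds open.

**Earlier approaches.** Four lines of work are relevant.

*A first line* analyzes the successive-rejects strategy of Audibert et al. (2010). Barrier et al. (2023) replaced the gaps in its bound by pairwise Chernoff-type informations. For parametric models, Wang et al. (2023) gave a sharper bound, and the exact exponent was established by Wang et al. (2024) and Komiyama et al. (2025).

*A second line* is minimax. Carpentier and Locatelli (2016) showed that a factor of order $\ln K$ is unavoidable on some Bernoulli problem. Komiyama et al. (2022) described minimax rates through games without closed-form solutions, and Komiyama et al. (2025) approached these rates within a factor $2$. Khair and Komiyama (2026) reach $11/12$ of the Gaussian minimax rate, normalized by the sum of inverse squared gaps, by tuning successive rejects. They leave optimality beyond Gaussian arms open.

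*A third line* is negative. No strategy is optimal on all problems within a class that contains all static allocations (Degenne, 2023; Goldberger, 2026, for all $K\ge3$ in one-parameter exponential families). The class of strategies must therefore be restricted.

*A fourth line* restricts it to the strategies that are at least as good as a baseline. For two Bernoulli arms, none of them improves on uniform sampling (Wang et al., 2024). For three or more Gaussian arms, some do (Imbens et al., 2025).

**Content and outline of this article.** We take the upper bound of Barrier et al. (2023) as the baseline, and identify the complexity of the resulting class together with a strategy attaining it. Section 2 defines this complexity and summarizes the results. Section 3 presents the strategy and its upper bound, and Section 4 the lower bounds. Complete proofs are in Appendices A and B.

## 2. Overview of the results and comparison with earlier bounds

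### 2.1. The key new quantity: $\Gamma_\gamma$

Write $\mathrm E(\zeta)$ for the expectation of $\zeta$. Following Barrier et al. (2023), let
$$
\mathcal L^{\le}_{\inf}(x,\nu)=\inf\{\mathrm{KL}(\zeta,\nu):\mathrm E(\zeta)\le x\},\qquad
\mathcal L^{\ge}_{\inf}(x,\nu)=\inf\{\mathrm{KL}(\zeta,\nu):\mathrm E(\zeta)\ge x\}.
$$
Let $m(\nu)$ and $M(\nu)$ be the ends of the support of $\nu$, and $\phi_\nu$ its logarithmic moment-generating function. We use three facts from their Section 3.2 and Appendices A–C, which extend to $\mathcal P_{\rm b}$ by rescaling. Symmetric statements hold for $\mathcal L^{\le}_{\inf}$.

- **(F1)** $\mathcal L^{\ge}_{\inf}(x,\nu)=\sup_{\theta\ge0}\{\theta x-\phi_\nu(\theta)\}$. Hence the average of $n$ draws from $\nu$ is at least $x$ with probability at most $\exp(-n\mathcal L^{\ge}_{\inf}(x,\nu))$.
- **(F2)** $\mathcal L^{\ge}_{\inf}(\cdot,\nu)$ is convex and non-decreasing, and vanishes exactly on $(-\infty,\mathrm E(\nu)]$. It is finite and continuous below $M(\nu)$, and infinite above $M(\nu)$.
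- **(F3)** For $\mathrm E(\nu)\le x<M(\nu)$, the infimum is attained by an exponential tilt of $\nu$ with expectation $x$.

The pairwise informations are
$$
\mathcal L(\nu_a,\nu^\star)=\inf_x\bigl\{\mathcal L^{\ge}_{\inf}(x,\nu_a)+\mathcal L^{\le}_{\inf}(x,\nu^\star)\bigr\},\qquad a\ne a^\star,
$$
and we sort them as $\mathcal L_2\le\dots\le\mathcal L_K$. For a threshold $x$, we let $C_1(x)=\mathcal L^{\le}_{\inf}(x,\nu^\star)$ and sort the values $\mathcal L^{\ge}_{\inf}(x,\nu_a)$, $a\neq a^\star$, as $C_2(x)\le\dots\le C_K(x)$.

**Definition 1.** A *schedule* is a probability vector $\gamma$ with $\gamma_1=\gamma_2\ge\dots\ge\gamma_K>0$. It is *tempered* if $\gamma_k\le2\gamma_{k+1}$ for all $k<K$.

The main example is the *harmonic* schedule of Audibert et al. (2010), which is tempered:
$$
\gamma_k=\frac1{k\,\overline{\ln}K}\quad(k\ge2),\qquad \overline{\ln}K=\frac12+\sum_{k=2}^K\frac1k .
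$$
Successive rejects with schedule $\gamma$ drops one of $k$ remaining arms once each has about $\gamma_kT$ pulls. Barrier et al. (2023, Section 3) prove that it satisfies, on all problems,
$$
R(\underline\nu)\ \ge\ \Pi_\gamma(\underline\nu):=\min_{2\le k\le K}\gamma_k\mathcal L_k. \tag{1}
$$

Our key quantity is
$$
\Gamma_\gamma(\underline\nu)=\min_{2\le k\le K}\ \inf_{x\in\mathbb R}\ G_k\bigl(\gamma,C(x)\bigr),\qquad
G_k(\gamma,c)=\gamma_kc_1+(\gamma_2-\gamma_k)c_2+\sum_{j=2}^k\gamma_jc_j, \tag{2}
$$
where $G_k=+\infty$ if one of $c_1,\dots,c_k$ is infinite. We have $\Gamma_\gamma\ge\Pi_\gamma$. Indeed, $G_k(\gamma,C(x))\ge\gamma_k(C_1(x)+C_k(x))$, and at least $k-1$ pairwise informations are at most $C_1(x)+C_k(x)$.

**Definition 2.** A problem $\underline\nu'$ is *easier* than $\underline\nu$, written $\underline\nu'\succeq\underline\nu$, if its arms can be renumbered so that both problems have the same optimal arm and, for every $s\in\mathbb R$, there is $x\in\mathbb R$ with
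$$
\mathcal L^{\le}_{\inf}(s,\nu'_{a^\star})\ge\mathcal L^{\le}_{\inf}(x,\nu_{a^\star})
\quad\text{and}\quad
\mathcal L^{\ge}_{\inf}(s,\nu'_a)\ge\mathcal L^{\ge}_{\inf}(x,\nu_a)\ \text{ for all }a\ne a^\star .
$$
A bound $B$ is *regular* if $B(\underline\nu')\ge B(\underline\nu)$ whenever $\underline\nu'\succeq\underline\nu$.

In words, every way of inverting empirical averages in $\underline\nu'$ costs at least as much, arm by arm, as some way of doing so in $\underline\nu$. Any infimum over $x\in\mathbb R$ of a non-decreasing function of $C(x)$ is regular. So are all non-decreasing functions of $(\mathcal L_2,\dots,\mathcal L_K)$. In particular, $\Pi_\gamma$ and $\Gamma_\gamma$ are regular.

### 2.2. Overview of the results

Call a sequence of strategies *$\gamma$-good* on a model if it satisfies (1) on all problems of that model.

*Our main result* (Theorems 1 and 2) is that, for every $K$, every tempered schedule, and every $\underline\nu$ in $\mathcal P[0,1]$,
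$$
\max_{\gamma\text{-good sequences}}\ \ \inf_{\underline\nu'\succeq\underline\nu}R(\underline\nu')\ =\ \Gamma_\gamma(\underline\nu). \tag{3}
$$
A single explicit sequence of strategies attains the maximum for all $\underline\nu$. For the harmonic schedule,
$$
\Gamma_\gamma(\underline\nu)=\frac1{\overline{\ln}K}\ \min_{2\le k\le K}\ \inf_x\ \Biggl\{\frac{C_1(x)}k+\Bigl(\frac12-\frac1k\Bigr)C_2(x)+\sum_{j=2}^k\frac{C_j(x)}j\Biggr\}.
$$

*Our second result* (Theorem 4) removes the infimum over easier problems. For the harmonic schedule, every $\gamma$-good sequence on $\mathcal P_{\rm b}$ has $R(\underline\nu)\le\frac65\Gamma_\gamma(\underline\nu)$ on every non-degenerate problem.

*Our third result* (Theorem 5) justifies the baseline. Every non-trivial attainable bound that is a non-decreasing function of the pairwise informations is implied by (1) for some schedule. In particular, the factor $\overline{\ln}K$ cannot be reduced at all.

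### 2.3. Comparison with existing bounds

**Successive rejects.** In our notation, the bound of Wang et al. (2023) is $\min_k\gamma_k\inf_x\{C_1(x)+\dots+C_k(x)\}$. It never exceeds $\Gamma_\gamma$, and the difference can be large. Take the harmonic schedule and
$$
\nu^\star=e^{-K}\delta_{1/2}+(1-e^{-K})\delta_1,\qquad \nu_a=e^{-1}\delta_{1/2}+(1-e^{-1})\delta_0\quad(a\ne a^\star).
$$
Only $x=1/2$ gives finite values in (2), and there $G_k=K\gamma_k+\gamma_1+\dots+\gamma_{k-1}\ge1$. Thus $\Gamma_\gamma\ge1$.

On the other hand, all rewards of the first phase of successive rejects equal $1/2$ with probability $e^{-(2K-1)\gamma_KT+O(1)}$. With random tie-breaking, its exponent is therefore less than $2/\overline{\ln}K$.

**Stationary changes of measure.** Barrier et al. (2023) identify two gaps between their bounds: the missing factor $\overline{\ln}K$ and the restricted ranges of $x$. Both disappear in (3) and in Theorem 4, where goodness replaces their monotonicity assumption on strategies.

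Their method compares $\underline\nu$ with another bandit problem. In our setting it leads to
$$
\overline\Gamma_\gamma(\underline\nu)=\min_{2\le k\le K}\ \inf_x\ \Bigl\{\gamma_kC_1(x)+\sum_{j=2}^k\gamma_{j-1}C_j(x)\Bigr\}\ \ge\ \Gamma_\gamma(\underline\nu). \tag{4}
$$
This regular bound is not attainable in general. For $K=3$, the harmonic schedule, and the arms
$$
e^{-3}\delta_{1/2}+(1-e^{-3})\delta_1,\qquad \delta_{1/2},\qquad e^{-1}\delta_{1/2}+(1-e^{-1})\delta_0,
$$
one finds $\Gamma_\gamma=1$ and $\overline\Gamma_\gamma=9/8$. By (3), no sequence of strategies satisfies $R\ge\overline\Gamma_\gamma$ on all problems.

### 2.4. Discussion of the scope of the optimality

Equality (3) determines the best regular bound. It does not exclude larger exponents at particular problems. Theorem 4 limits such gains to $20\%$, but only when the range of the rewards is unknown. For sequences that are not $\gamma$-good for any tempered schedule, we show that the bounds $\Gamma_\gamma$ are optimal only up to a factor of at most $3$ (Theorem 5).

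## 3. Upper bound: the catch-up strategy

Successive rejects never reconsiders an arm, even if the arms that beat it later turn out to be poor. The catch-up strategy returns to an abandoned arm when that arm looks best, provided that the budget released so far can bring it level with the others.

For $T>K$, let
$$
n_k=\lceil\gamma_k(T-K)\rceil\qquad\text{and}\qquad T_d=\sum_{k=1}^K\min\{n_k,d\}.
$$
Then $T_1=K$ and $T_{n_1}\le T$. If $\gamma$ is tempered, then $n_k\le2n_{k+1}$. In the box, $t$ and $N_a$ are the current numbers of pulls, and ties are broken arbitrarily.

> **Algorithm: catch-up strategy**
>
> **Round 1.** Pull each arm once.
>
> **Rounds $d=2,\dots,n_1$.** While some arm has fewer than $d$ pulls:
> 1. Among the arms with fewer than $d$ pulls, let the *candidate* $a$ be one with the largest empirical average.
> 2. If $t+d-N_a\le T_d$, pull $a$ once. Otherwise, end the round.
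>
> **Final stage.** While $t<T$, pull an arm with the largest empirical average.
>
> **Output.** Recommend an arm with the largest empirical average.

As long as no active arm falls to the level of an abandoned one, the rounds reproduce successive rejects. The strategy does not need to know the range of the rewards.

**Theorem 1.** *Let $\gamma$ be tempered and $t_\gamma=K+1+1/\gamma_K$. For all problems $\underline\nu$ in $\mathcal P_{\rm b}$ and all $T>t_\gamma$, the catch-up strategy satisfies*
$$
\mathbb P_{\underline\nu}(I_T\ne a^\star)\le T^{2K}\exp\bigl(-(T-t_\gamma)\,\Gamma_\gamma(\underline\nu)\bigr).
$$
*In particular $R\ge\Gamma_\gamma$, and the catch-up strategies are $\gamma$-good.*

**Proof sketch.** Let $x$ be the final average of an arm that is not recommended. After some round, only arms whose average is at least $x$ are pulled. The test in step 2 ensures that these arms lag behind the schedule by at most one arm's worth of pulls, and the final stage makes up that lag. Summation by parts turns these counts into (2). See Appendix A.

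Following the crossings of a threshold by running averages is reminiscent of the analysis of greedy selection by Li et al. (2025).

## 4. Lower bounds

### 4.1. A matching lower bound

**Theorem 2.** *Let $\gamma$ be any schedule. For every $\underline\nu$ in $\mathcal P[0,1]$ and every $\varepsilon>0$, there is $\underline\nu'\succeq\underline\nu$ in $\mathcal P[0,1]$ such that all $\gamma$-good sequences on $\mathcal P[0,1]$ satisfy*
$$
\liminf_{T\to\infty}\frac1T\ln\mathbb P_{\underline\nu'}\bigl(I_T\ne a^\star(\underline\nu')\bigr)\ \ge\ -\Gamma_\gamma(\underline\nu)-\varepsilon .
$$

**Proof sketch.** On constant rewards, a good strategy must pull the arm of rank $a$ about $\gamma_aT$ times. We let the optimal arm pose as the arm of rank $k$, and reveal it only once the strategy has overspent on an intermediate arm. Recommending it would then require more than $T$ pulls in total. The suboptimal arms can therefore stop deviating early, which makes the scenario more likely than a stationary one. See Appendix B.3.

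Lower bounds that hold at some problem no harder than a given one appear in Kaufmann et al. (2016, Theorem 16). Time-varying changes of measure were used by Abbasi-Yadkori et al. (2018) and Komiyama et al. (2022). Comparing one base problem with $K$ alternatives goes back to Carpentier and Locatelli (2016).

Since $\Gamma_\gamma$ is regular, Theorems 1 and 2 give the following.

**Corollary 3.** *Let $\gamma$ be tempered. Then (3) holds, and the catch-up strategies attain the maximum for all $\underline\nu$. Any regular bound $B$ satisfied by a $\gamma$-good sequence on $\mathcal P[0,1]$ obeys $B\le\Gamma_\gamma$ on all problems.*

### 4.2. A lower bound at the problem itself, for an unknown range

Call $\underline\nu$ *non-degenerate* if no $\nu_a$ is a Dirac mass and $M(\nu_a)\ne m(\nu^\star)$ for all $a\neq a^\star$. This covers, for instance, all Bernoulli problems with parameters in $(0,1)$ and all problems whose distributions have support $[0,1]$.

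**Theorem 4.** *Let a sequence be $\gamma$-good on $\mathcal P_{\rm b}$. For all non-degenerate $\underline\nu$ in $\mathcal P_{\rm b}$,*
$$
\liminf_{T\to\infty}\frac1T\ln\mathbb P_{\underline\nu}(I_T\ne a^\star)\ \ge\ -\overline\Gamma_\gamma(\underline\nu).
$$
*For the harmonic schedule, $\overline\Gamma_\gamma\le\frac65\Gamma_\gamma$. For any schedule, $\overline\Gamma_\gamma(\underline\nu)=\Gamma_\gamma(\underline\nu)$ if the suboptimal arms share one distribution, or if $k=2$ attains the minimum in (2).*

**Proof sketch.** Any arm may hide a rare and huge reward, as in Bahadur and Savage (1956). Goodness then forces the allocation $\gamma$ on every problem with distinct expectations, and a stationary change of measure concludes. See Appendix B.4.

### 4.3. Lower bounds for arbitrary strategies

**Theorem 5.** *Consider the model $\mathcal P[0,1]$.*

*(a) Let $F\ge0$ be a non-decreasing function on $\{0<y_2\le\dots\le y_K\le\infty\}$ that is positive at some finite point. Some sequence of strategies satisfies $R\ge F(\mathcal L_2,\dots,\mathcal L_K)$ on all problems if and only if there is a schedule $\gamma$ with $F(y)\le\min_k\gamma_ky_k$ for all $y$.*

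*(b) For every sequence of strategies, there is a tempered schedule $\gamma$ such that, for all $\underline\nu$,*
$$
\inf_{\underline\nu'\succeq\underline\nu}R(\underline\nu')\le\min\Bigl\{3,\frac1{1-2\gamma_2}\Bigr\}\,\Gamma_\gamma(\underline\nu).
$$

The proof is in Appendix B.5. Part (a) has two direct consequences.

- The bound $R\ge\kappa\min_k\mathcal L_k/k$ is attainable if and only if $\kappa\le1/\overline{\ln}K$ (take $y_k=k$). The good sequences for the harmonic schedule are thus exactly the minimax-optimal ones for this normalization.
- For finite $y$, the best exponent that can be guaranteed over all problems with $\mathcal L_k\ge y_k$ for all $k$ is exactly $\bigl(1/y_2+\sum_{k=2}^K1/y_k\bigr)^{-1}$.

## Appendix A. Analysis of the catch-up strategy

The rewards of each arm are drawn in advance, and $\overline X_a(m)$ is the average of the first $m$ rewards of arm $a$. We write $t_d\le T_d$ for the number of pulls made by the end of round $d$. In the statements, $N_a$ is the final count.

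### A.1. Two deterministic lemmas

**Lemma A.1.** *On any run, let $j\ne I_T$ and $x=\overline X_j(N_j)$. There is a set $S\ni j$ of $k\ge2$ arms with the following properties, where $\sigma_i=n_k+\sum_{l=i}^kn_l$ for $i\le k+1$.*

*(a) Each $a\in S$ satisfies $\overline X_a(m_a)\ge x$ for some positive $m_a\in\{N_a-1,N_a\}$.*

*(b) $\sum_{a\in S}N_a\ge n_1+\dots+n_k$.*

*(c) $\sum_{a\in S\setminus A}N_a\ge\sigma_{|A|+2}$ for all $A\subset S$ with $1\le|A|\le k-1$. In particular, $N_a\ge n_k$ on $S$.*

**Proof.** Call an arm *high* when its current average is at least $x$. Call a pull *low* if it belongs to round 1, or if the pulled arm is not high just before it. At the end of the run, both $j$ and $I_T$ are high. Consider the property

$(\mathrm P_d)$: at the end of round $d$, all high arms have exactly $d$ pulls, and no later pull is low.

*Step 1: $(\mathrm P_d)$ holds for some $d$.* Consider the last low pull, and let $a$ be the arm pulled.

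Suppose that it belongs to the final stage. Then no arm is high just before it. Later pulls are not low, so they are all pulls of $a$. At most one arm is then high at the end, a contradiction.

If it belongs to round 1, then $(\mathrm P_1)$ holds.

Suppose that it belongs to a round $d\ge2$. Just before it, no arm with fewer than $d$ pulls is high. All later pulls of this round are therefore pulls of $a$, and pulls of $a$ leave $t+d-N_a$ unchanged. So the round cannot end while $a$ is high and has fewer than $d$ pulls. Hence $(\mathrm P_d)$ holds.

*Step 2: the set $S$.* Let $d\le n_1$ be the largest index satisfying $(\mathrm P_d)$. Let $S$ be the set of high arms at the end of round $d$, and $k=|S|$. Arms outside $S$ are never pulled again, since the first such pull would be low. Thus $j,I_T\in S$ and $k\ge2$. An arm of $S$ is either never pulled again or is high just before its last pull. This proves (a).

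We claim that $n_k\le d$. Otherwise, round $d+1$ exists and $T_{d+1}\ge t_d+k$. In that round, only arms of $S$ are pulled, each at most once. As long as one of them has not been pulled, the candidate is such an arm, and it passes the test. So $(\mathrm P_{d+1})$ holds, a contradiction.

Since $n_l\le d$ for all $l\ge k$, we obtain
$$
T_e-T_d=\sum_{l=1}^k\bigl(\min\{n_l,e\}-\min\{n_l,d\}\bigr)\qquad(d\le e\le n_1). \tag{5}
$$

*Step 3: counting.* We have $\sum_{a\in S}N_a=kd+T-t_d\ge kd+T_{n_1}-T_d$, and (5) gives (b).

We next show that, for all integers $e$ with $n_k\le e\le n_1$,
$$
\sum_{a\in S}\min\{N_a,e\}\ \ge\ n_k+\sum_{l=2}^k\min\{n_l,e\}. \tag{6}
$$
If $e\le d$, the left-hand side is $ke$ and (6) holds. If $e>d$, then $(\mathrm P_e)$ fails, so some high arm has fewer than $e$ pulls at the end of round $e$. That round thus ended because a high candidate failed the test. This candidate lies in $S$ and had at least $d$ pulls, so $t_e>T_e-(e-d)$. The left-hand side of (6) is therefore at least
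$$
kd+t_e-t_d\ \ge\ kd+T_e-T_d-(e-d)\ \ge\ d+\sum_{l=2}^k\min\{n_l,e\}.
$$
Here we used (5), whose term $l=1$ equals $e-d$. As $d\ge n_k$, (6) follows.

Finally, take $e=n_{|A|+1}$ in (6). The right-hand side equals $|A|e+\sigma_{|A|+2}$, while the arms of $A$ contribute at most $|A|e$ to the left-hand side. This proves (c). ∎

Summation by parts and $n_1=n_2$ give
$$
G_r(n,c)=n_rc_1+(n_1+\dots+n_{r-1})\,c_2+\sum_{i=3}^r(n_i+\dots+n_r)(c_i-c_{i-1}). \tag{7}
$$

**Lemma A.2.** *Assume that $n_l\le2n_{l+1}$ for all $l<K$. Number the arms of $S$ as $a_1=j,a_2,\dots,a_k$. For all finite $c_1\ge0$ and $0\le c_2\le\dots\le c_k$,*
$$
\sum_{i=1}^kN_{a_i}c_i\ \ge\ \min_{2\le r\le k}G_r(n,c).
$$

**Proof.** Let $u=N_j$ and $\tau_i=N_{a_i}+\dots+N_{a_k}$. The left-hand side equals
$$
uc_1+\tau_2c_2+\sum_{i=3}^k\tau_i(c_i-c_{i-1}).
$$
Starting from $\sigma_{k+1}=n_k$, downward induction gives $\sigma_{r+1}\ge2n_{r+1}\ge n_r$ for $2\le r<k$.

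Suppose first that $u\ge n_2$. Property (c) with $A=\{j\}$ gives $\tau_2\ge\sigma_3\ge n_2$. The left-hand side is thus at least $G_2(n,c)$.

Otherwise, $n_k\le u<n_2$, so $u=\theta n_r+(1-\theta)n_{r+1}$ for some $2\le r<k$ and $\theta\in[0,1]$. By (b),
$$
\tau_2\ge n_1+\dots+n_{r+1}-u\ge n_1+\dots+n_{r-1}+(1-\theta)n_r .
$$
For $3\le i\le r+1$, apply (c) with $A=\{a_2,\dots,a_{i-1}\}$. Since $\sigma_{r+1}\ge\theta n_r+2(1-\theta)n_{r+1}$, we get
$$
\tau_i\ge\sigma_i-u=\sum_{l=i}^rn_l+\sigma_{r+1}-u\ge\sum_{l=i}^rn_l+(1-\theta)n_{r+1}.
$$
By (7), the left-hand side is at least $\theta G_r(n,c)+(1-\theta)G_{r+1}(n,c)$. ∎

### A.2. Proof of Theorem 1

Define
$$
Z_{a^\star}(m)=m\,\mathcal L^{\le}_{\inf}\bigl(\overline X_{a^\star}(m),\nu^\star\bigr),\qquad Z_a(m)=m\,\mathcal L^{\ge}_{\inf}\bigl(\overline X_a(m),\nu_a\bigr)\quad(a\ne a^\star).
$$
Suppose that $I_T\ne a^\star$, and apply Lemma A.1 with $j=a^\star$, taking $m_j=N_j$. Let $c_1=C_1(x)$. Let $c_2\le\dots\le c_k$ be the values $\mathcal L^{\ge}_{\inf}(x,\nu_a)$ for $a\in S\setminus\{a^\star\}$, so that $c_i\ge C_i(x)$.

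We have $m_a\ge(1-1/n_K)N_a$ on $S$, and $G_r(n,c)\ge(T-K)G_r(\gamma,c)$ by (7). Property (a) and Lemma A.2 thus give
$$
\sum_{a\in S}Z_a(m_a)\ \ge\ \Bigl(1-\frac1{n_K}\Bigr)(T-K)\,\Gamma_\gamma(\underline\nu)\ \ge\ z:=\Bigl(T-K-\frac1{\gamma_K}\Bigr)\Gamma_\gamma(\underline\nu).
$$
This also holds, trivially, if some $c_i$ is infinite. An error therefore implies that $\sum_{a=1}^KZ_a(m_a)\ge z$ for some $m\in\{1,\dots,T\}^K$.

For a fixed $m$, the variables $Z_a(m_a)$ are independent. For $s>0$, the event $\{Z_a(m_a)\ge s\}$ says that $\overline X_a(m_a)$ lies in a half-line. By (F1), and a monotone limit if the half-line is open, its probability is at most $e^{-s}$. Hence $\mathbb E[e^{(1-1/T)Z_a(m_a)}]\le T$.

Markov's inequality and a union bound over $m$ bound the error probability by $T^{2K}e^{-(1-1/T)z}$. Finally, $(1-1/T)z\ge(T-t_\gamma)\Gamma_\gamma(\underline\nu)$. ∎

## Appendix B. Proofs for the lower bounds

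### B.1. A family of hard problems

Let $0<\eta\le1/8$ and $f_\eta(\ell)=(1-4\eta)\ell-h(4\eta)$, where $h$ is the binary entropy. Note that $f_\eta(\ell)\to\ell$ as $\eta\to0$.

**Lemma B.1.** *Let $\rho,\ell>0$, and let $\lambda$ be supported in $J=[\frac12-2\eta\rho,\frac12+2\eta\rho]$. For all $s\in J$,*
$$
\mathcal L^{\le}_{\inf}\bigl(s,\,e^{-\ell}\lambda+(1-e^{-\ell})\delta_{1/2+\rho}\bigr)\ge f_\eta(\ell),\qquad
\mathcal L^{\ge}_{\inf}\bigl(s,\,e^{-\ell}\lambda+(1-e^{-\ell})\delta_{1/2-\rho}\bigr)\ge f_\eta(\ell).
$$

**Proof.** Let $\zeta$ be absolutely continuous with respect to the first mixture, with $\mathrm E(\zeta)\le s$. Its mass $p$ at $\frac12+\rho$ satisfies $p\rho-2\eta\rho\le2\eta\rho$, so $p\le4\eta$. By data processing, its divergence from the mixture is at least $(1-p)\ell-h(p)\ge f_\eta(\ell)$. The second inequality is symmetric. ∎

Set $z_a=\frac12-a\eta^2/K$ and $z_\pm=\frac12\pm\eta$. The *constant problem* is $\underline\lambda^\eta=(\delta_{z_1},\dots,\delta_{z_K})$. Its optimal arm is $1$, and all its pairwise informations are infinite.

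Given $k\ge2$, finite $c_1,\dots,c_k\ge0$ and $\varepsilon>0$, put $\ell_a=c_{a+1}+\varepsilon$ for $a<k$ and $\ell_k=c_1+\varepsilon$. Define $\underline\nu'$ by
$$
\nu'_a=\begin{cases}
e^{-\ell_a}\delta_{z_a}+(1-e^{-\ell_a})\delta_{z_-},&a<k,\\
e^{-\ell_k}\delta_{z_k}+(1-e^{-\ell_k})\delta_{z_+},&a=k,\\
\delta_{z_a},&a>k.
\end{cases} \tag{8}
$$

**Lemma B.2.** *For $\eta$ small enough, the following hold.*

*(i) Arm $k$ is the unique optimal arm of $\underline\nu'$. The information $\mathcal L(\nu'_a,\nu'_k)$ is at least $c_1+c_{a+1}$ for $a<k$, and is infinite for $a>k$.*

*(ii) Suppose that, for some problem $\underline\nu$ and some $x$, we have $c_1=C_1(x)$ and $(c_2,\dots,c_k)$ is a permutation of $(C_2(x),\dots,C_k(x))$. Then $\underline\nu'\succeq\underline\nu$.*

*Moreover, $\underline\lambda^\eta\succeq\underline\nu$ for all $\eta$ and all $\underline\nu$.*

**Proof.** Take $\eta$ so small that $f_\eta(\ell_a)>\ell_a-\varepsilon$ for all $a\le k$. There are three ranges of $s$.

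- If $s<z_k$, then $\mathcal L^{\le}_{\inf}(s,\nu'_k)=\infty$.
- If $s>z_1$, then $\mathcal L^{\ge}_{\inf}(s,\nu'_a)=\infty$ for all $a\ne k$.
- If $z_k\le s\le z_1$, Lemma B.1 with $\rho=\eta$ gives $\mathcal L^{\le}_{\inf}(s,\nu'_k)>c_1$ and $\mathcal L^{\ge}_{\inf}(s,\nu'_a)>c_{a+1}$ for $a<k$. The latter quantity is infinite for $a>k$.

At $s=z_1$, the third case shows that $\mathrm E(\nu_k')>z_1$. Claim (i) follows.

For (ii), match each arm $a<k$ with the arm of $\underline\nu$ that provides $c_{a+1}$. In the three ranges, Definition 2 then holds with the thresholds $\min_a\mu_a$, $\mu^\star$ and $x$, respectively.

For $\underline\lambda^\eta$, use the threshold $\min_a\mu_a$ when $s<z_1$, and $\mu^\star$ otherwise. ∎

We also run strategies in *environments*, in which the law of a reward may depend on the past pulls and rewards. Suppose that, in an environment $\mathbb Q$, some pulls of the arms $a\le k$ are *forced* to return $z_a$, and all other rewards are drawn according to $\underline\nu'$. Let $N_a^\circ$ be the number of forced pulls of $a$. Given the auxiliary randomization, we compare the probabilities of each reward sequence and obtain, for all events $E$,
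$$
\mathbb P_{\underline\nu'}(E)\ \ge\ \mathbb E_{\mathbb Q}\Bigl[\mathbf 1_E\exp\Bigl(-\sum_{a\le k}\ell_aN_a^\circ\Bigr)\Bigr]. \tag{9}
$$

### B.2. Good strategies must explore in every environment

**Lemma B.3.** *Consider a $\gamma$-good sequence on $\mathcal P[0,1]$, run in arbitrary environments $\mathbb Q_T$. Let $V_1,\dots,V_K\subset[z_-,z_+]$ have one or two points each. Let $E_V$ be the event that, for each $a$, all observed rewards of arm $a$ lie in $V_a$.*

*(i) For any arm $j$, with $r=|\{a:\max V_a\ge\min V_j\}|$,*
$$
\mathbb Q_T\bigl(E_V,\ I_T\ne j,\ N_j\le(\gamma_r-3\eta)T\bigr)\to0 .
$$
*(ii) If $i\ne j$ and $\min V_i>\max V_a$ for all $a\notin\{i,j\}$, then*
$$
\mathbb Q_T\bigl(E_V,\ I_T\ne i,\ N_j\le(\gamma_2-3\eta)T\bigr)\to0 .
$$

**Proof.** Let $u_a$ be the uniform distribution on $V_a$, and let $\ell$ be large. Define a problem $\underline\pi$ by $\pi_a=u_a$ for $a\ne j$ and $\pi_j=e^{-\ell}u_j+(1-e^{-\ell})\delta_b$, with $b=1$ in case (i) and $b=0$ in case (ii). We apply Lemma B.1 with $\rho=1/2$.

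In case (i), arm $j$ is optimal. Only thresholds in $[\min V_j,\max V_a]$ give finite values in the definition of $\mathcal L(\pi_a,\pi_j)$. So all pairwise informations are at least $f_\eta(\ell)$, and at most $r-1$ of them are finite.

In case (ii), arm $i$ is optimal, $\mathcal L(\pi_j,\pi_i)\ge f_\eta(\ell)$, and the other pairwise informations are infinite. We set $r=2$ in this case.

In both cases, $\Pi_\gamma(\underline\pi)\ge\gamma_rf_\eta(\ell)$, and the event $E$ of the statement implies an error under $\underline\pi$. Given the auxiliary randomization, each reward sequence in $E$ has probability at least $2^{-T}e^{-\ell N_j}$ under $\underline\pi$, and at most $1$ under $\mathbb Q_T$. Thus
$$
\mathbb Q_T(E)\le2^Te^{\ell(\gamma_r-3\eta)T}\,\mathbb P_{\underline\pi}(E).
$$
By goodness and $\gamma_r\le1/2$,
$$
\limsup_{T\to\infty}\frac1T\ln\mathbb Q_T(E)\le\ln2+\ell(\gamma_r-3\eta)-\gamma_rf_\eta(\ell)\le2\ln2-\eta\ell ,
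$$
which is negative for large $\ell$. ∎

### B.3. Proof of Theorem 2

The claim is trivial if $\Gamma_\gamma(\underline\nu)=\infty$. Otherwise, fix $k$ and $x$ such that $c=C(x)$ satisfies $G_k(\gamma,c)\le\Gamma_\gamma(\underline\nu)+\varepsilon$. Since
$$
G_k(\gamma,c)-G_2(\gamma,c)\ge(\gamma_2-\gamma_k)(c_2-c_1),
$$
we may assume that either $k=2$, or $k\ge3$ with $\gamma_k<\gamma_2$ and $c_1\ge c_2$.

Let $\underline\nu'\succeq\underline\nu$ be given by (8), with $\eta$ small depending only on $\gamma$, $c$ and $\varepsilon$. Put $\beta=4K\eta$. "With high probability" means with probability tending to $1$ as $T\to\infty$.

**Step 1: the constant problem.** Since $\Pi_\gamma(\underline\lambda^\eta)=\infty$, we have $I_T=1$ with high probability under $\underline\lambda^\eta$. Apply Lemma B.3 with $V_a=\{z_a\}$, using (i) for $j\ge2$ and (ii) for $(i,j)=(2,1)$. With high probability under $\underline\lambda^\eta$,
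$$
N_a>(\gamma_a-3\eta)T\ \text{ for all }a,\qquad\text{hence}\qquad
\sum_{a\in A}N_a<\Bigl(\beta+\sum_{a\in A}\gamma_a\Bigr)T\ \text{ for all sets }A. \tag{10}
$$
If $k=2$, apply (9) with all pulls of arms $1$ and $2$ forced. This gives
$$
\mathbb P_{\underline\nu'}(I_T\neq2)\ge(1-o(1))\,e^{-(\gamma_2+\beta)(\ell_1+\ell_2)T},
$$
which implies (12) below. From now on, $k\ge3$.

**Step 2: the environment.** Define the quotas
$$
q=(\gamma_1+\dots+\gamma_k+\beta)T,\qquad q_a=(\gamma_{a+1}+\beta)T\ \ (2\le a<k),\qquad q_k=(\gamma_k+\beta)T .
$$
In $\mathbb Q_T$, a pull of an arm $a\le k$ is forced if, counting this pull, both of the following hold:

- arms $1,\dots,k$ have at most $q$ pulls in total;
- either $a=1$, or arm $a$ has at most $q_a$ pulls.

We claim that, with high probability under $\mathbb Q_T$,
$$
N_a>q_a\quad\text{for some }a\in\{2,\dots,k-1\}. \tag{11}
$$
Run the strategy on $\underline\lambda^\eta$ and in $\mathbb Q_T$ with the same randomization. Both runs choose the same arms up to and including the first pull that exceeds a quota.

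On the event (10), the first run never exceeds $q$ or $q_k$. Some $a\in\{2,\dots,k-1\}$ has $\gamma_a>\gamma_{a+1}$, and for small $\eta$ the first run exceeds this arm's quota. The first quota exceeded thus belongs to an arm of $\{2,\dots,k-1\}$, and the second run exceeds it too. This proves (11).

**Step 3: arm $k$ is not recommended.** Apply Lemma B.3 to the finitely many families in which $V_a$ is $\{z_a\}$ or $\{z_a,z_-\}$ for $a<k$, $V_k=\{z_k,z_+\}$, and $V_a=\{z_a\}$ for $a>k$. Outside an event of vanishing $\mathbb Q_T$-probability, $I_T=k$ implies the following.

1. For $a>k$, part (i) with $r=a$ gives $N_a>(\gamma_a-3\eta)T$. Hence $q$ is not exceeded, and arm $1$ only returned $z_1$.
2. Part (ii) with $(i,j)=(1,k)$ and $V_1=\{z_1\}$ then gives $N_k>(\gamma_2-3\eta)T$.
3. For $a<k$, we have $N_a>(\gamma_{a+1}-3\eta)T$. This is clear if $a\ge2$ and $N_a>q_a$. Otherwise, arm $a$ only returned $z_a$, and part (i) applies with $V_a=\{z_a\}$ and $r=a+1$.

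The weights $\gamma$ in these $K$ inequalities sum to $\gamma_2+\sum_{a=2}^K\gamma_a=1$. Together with (11), they give $\sum_aN_a>(1+\beta-3K\eta)T>T$, which is impossible. Hence $\mathbb Q_T(I_T\ne k)\to1$.

**Step 4: the cost of the environment.** We have $\ell_a\ge\ell_1$ for all $a\le k$. Therefore,
$$
\sum_{a\le k}\ell_aN_a^\circ
=\ell_1\sum_{a\le k}N_a^\circ+\sum_{a=2}^k(\ell_a-\ell_1)N_a^\circ
\le\ell_1q+\sum_{a=2}^k(\ell_a-\ell_1)q_a .
$$
Without its terms in $\beta$, the right-hand side equals $T$ times
$$
(2\gamma_2-\gamma_k)\ell_1+\sum_{a=2}^{k-1}\gamma_{a+1}\ell_a+\gamma_k\ell_k\ \le\ G_k(\gamma,c)+\varepsilon .
$$
By (9) and Step 3,
$$
\liminf_{T\to\infty}\frac1T\ln\mathbb P_{\underline\nu'}(I_T\ne k)\ \ge\ -G_k(\gamma,c)-\varepsilon-\beta\sum_{a\le k}\ell_a. \tag{12}
$$
For small $\eta$, the right-hand side is at least $-\Gamma_\gamma(\underline\nu)-3\varepsilon$. As $\varepsilon$ is arbitrary, the theorem follows. ∎

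### B.4. Proof of Theorem 4

**Step 1: the allocation is forced.** Let $\underline\lambda$ be a problem in $\mathcal P_{\rm b}$ with distinct expectations, with arms numbered by decreasing expectation. We show that $N_j/T\to\gamma_j$ in probability under $\underline\lambda$.

By (F1), $\mathcal L(\nu,\nu')\ge-\phi_\nu(\theta)-\phi_{\nu'}(-\theta)$ for all $\theta>0$. Let
$$
\kappa_{a,j}=\sup_{\theta>0}\bigl\{-\phi_{\lambda_a}(\theta)-\phi_{\lambda_j}(-\theta)\bigr\}\ge0 .
$$
Differentiating at $\theta=0$ shows that $\kappa_{a,j}>0$ when $a>j$. Thus $\Pi_\gamma(\underline\lambda)>0$ and $\mathbb P_{\underline\lambda}(I_T=1)\to1$. Fix $\ell>0$ such that $\kappa_{a,j}\ge\ell/\gamma_K$ for all $a>j$.

Fix an arm $j$. Let $\underline\pi^b$ be the problem $\underline\lambda$ with $\lambda_j$ replaced by $e^{-\ell}\lambda_j+(1-e^{-\ell})\delta_b$. We let $b\to+\infty$ if $j\ge2$, and $b\to-\infty$ if $j=1$.

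- If $j\ge2$, arm $j$ becomes optimal, and $\phi_{\pi^b_j}(-\theta)\to\phi_{\lambda_j}(-\theta)-\ell$ for all $\theta>0$. Hence $\liminf_b\mathcal L(\lambda_a,\pi_j^b)\ge\ell+\kappa_{a,j}$ for all $a\ne j$.
- If $j=1$, arm $2$ becomes optimal. Likewise $\liminf_b\mathcal L(\pi_1^b,\lambda_2)\ge\ell$, while $\mathcal L(\lambda_a,\lambda_2)\ge\ell/\gamma_K$ for $a>2$.

In both cases, $\liminf_b\Pi_\gamma(\underline\pi^b)\ge\gamma_j\ell$. Since $\mathrm d\lambda_j/\mathrm d\pi_j^b\le e^\ell$, for any $\xi>0$,
$$
\mathbb P_{\underline\lambda}\bigl(I_T=1,\ N_j\le(\gamma_j-\xi)T\bigr)\le e^{\ell(\gamma_j-\xi)T}\,\mathbb P_{\underline\pi^b}(I_T=1).
$$
By goodness, the right-hand side tends to $0$ once $|b|$ is large enough. This holds for all $j$, and both $(N_j/T)_j$ and $(\gamma_j)_j$ sum to $1$. The claimed convergence follows.

**Step 2: change of measure.** We use the following inequality (Barrier et al., 2023, Section 4.1 and Appendix D.1). If $\underline\lambda$ and $\underline\nu$ have different optimal arms and the error probability vanishes on both, then
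$$
\liminf_{T\to\infty}\frac1T\ln\mathbb P_{\underline\nu}(I_T\ne a^\star)\ge-\limsup_{T\to\infty}\sum_a\frac{\mathbb E_{\underline\lambda}[N_a]}T\,\mathrm{KL}(\lambda_a,\nu_a).
$$
By Step 1, when $\underline\lambda$ has distinct expectations, the right-hand side is $-\sum_a\gamma_{r(a)}\mathrm{KL}(\lambda_a,\nu_a)$, where $r(a)$ is the rank of arm $a$ in $\underline\lambda$.

Fix $k$ and $x_0$ giving a finite value in (4). Let $a_2,\dots,a_k$ be the arms that provide $C_2(x_0),\dots,C_k(x_0)$, and set
$$
g(x)=\gamma_k\mathcal L^{\le}_{\inf}(x,\nu^\star)+\sum_{j=2}^k\gamma_{j-1}\mathcal L^{\ge}_{\inf}(x,\nu_{a_j}).
$$
Replacing $x_0$ by $\min\{x_0,\mu^\star\}$ does not increase $g$. The point $x_0$ then lies between $m(\nu^\star)$ and $\min\{\mu^\star,M(\nu_{a_2}),\dots,M(\nu_{a_k})\}$. By non-degeneracy, this interval has a non-empty interior, on which the convex function $g$ is finite. So for any $\varepsilon>0$, some interior point $x$, distinct from all $\mu_a$, satisfies $g(x)\le g(x_0)+\varepsilon$.

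We build $\underline\lambda$ with (F3), for a small $\xi>0$:

- tilt $\nu^\star$ to expectation $x$;
- tilt each $\nu_{a_j}$ with $\mu_{a_j}<x$ to expectation $x+(k+1-j)\xi$;
- tilt the other arms, moving their expectations by at most $\xi$, so that all expectations are distinct.

Then $r(a^\star)\ge k$, and $r(a_j)\ge j-1$ whenever $\mu_{a_j}<x$. By (F2),
$$
\limsup_{\xi\to0}\sum_a\gamma_{r(a)}\mathrm{KL}(\lambda_a,\nu_a)\le g(x).
$$
This proves the lower bound.

**Step 3: comparison with $\Gamma_\gamma$.** The expressions minimized in (2) and (4) agree when $k=2$, and also when $C_2(x)=\dots=C_k(x)$. This gives the two cases of equality.

Now take the harmonic schedule. Fix $x$, let $c=C(x)$, and set
$$
H_k=\frac{c_1}k+\sum_{j=2}^k\frac{c_j}j\ \le\ \overline{\ln}K\cdot G_k(\gamma,c).
$$
Let $k$ minimize $H_k$; we may assume that $H_k<\infty$. Multiplied by $\overline{\ln}K$, the expression in (4) equals $H_k+D$, where $D=\sum_{j=3}^kc_j/(j(j-1))$. It suffices to show that $5D\le H_k$, which is trivial for $k=2$.

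For $k\ge3$, the inequality $H_k\le H_{k-1}$ reads $c_1\ge(k-1)c_k$. Hence
$$
5D-\sum_{j=3}^k\frac{c_j}j=\sum_{j=3}^k\frac{6-j}{j(j-1)}\,c_j\le\frac{k-1}k\,c_k\le\frac{c_1}k .
$$
The first inequality holds because the only positive coefficients are $\frac12,\frac16,\frac1{20}$, for $j=3,4,5$. Thus $5D\le H_k$. ∎

### B.5. Proof of Theorem 5

Suppose first that $R(\underline\lambda^\eta)=0$ for some $\eta$. Then (b) holds because $\underline\lambda^\eta\succeq\underline\nu$ for all $\underline\nu$, and the sequence satisfies no bound $F$ as in (a). We may thus assume that $\mathbb P_{\underline\lambda^\eta}(I_T=1)\to1$ for all $\eta$.

Covering the simplex with finitely many balls, we find for each $\eta$ a probability vector $w^\eta$ with
$$
\limsup_{T\to\infty}\ \mathbb P_{\underline\lambda^\eta}\bigl(I_T=1\ \text{ and }\ N_a\le(w^\eta_a+\eta)T\text{ for all }a\bigr)>0 .
$$
Let $w$ be a limit point of $w^\eta$ as $\eta\to0$. Apply (9) with all pulls of arms $1,\dots,k$ forced. For all $k$, $c$ and $\varepsilon$, there are then arbitrarily small $\eta$ for which the problem (8) satisfies
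$$
R(\underline\nu')\le w_kc_1+\sum_{j=2}^kw_{j-1}c_j+2\varepsilon. \tag{13}
$$

**Part (a).** Sufficiency is (1). For necessity, fix $y$ and $k$ with $y_k<\infty$. By Lemma B.2(i), both choices $c=(y_k,0,\dots,0)\in\mathbb R^k$ and $c=(0,y_2)$ give problems with $\mathcal L_j\ge y_j$ for all $j$. By (13),
$$
F(y)\le w_ky_k\qquad\text{and}\qquad F(y)\le w_1y_2 .
$$
In particular, all $w_k$ are positive. Let $v_k=\min\{w_1,\dots,w_k\}$ for $k\ge2$, and $v_1=v_2$. Since $y$ is sorted, $F(y)\le v_ky_k$ for all $k\ge2$. As $\sum_kv_k\le1$, normalizing $v$ gives the required schedule.

**Part (b).** Let $w_{(1)}\ge\dots\ge w_{(K)}$ be the sorted coordinates of $w$. Define
$$
v_1=v_2=w_{(1)},\qquad v_k=\max\{w_{(k-1)},\,v_{k-1}/2\}\quad(k\ge3).
$$
With $V=\sum_kv_k$, the vector $\gamma=v/V$ is a tempered schedule. For $k\ge3$, we have $v_k\le w_{(k-1)}+v_{k-1}-v_k$. Summing over $k$ gives $V\le1+2w_{(1)}=1+2\gamma_2V$. Hence $V\le\min\{3,1/(1-2\gamma_2)\}$.

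Fix $\underline\nu$, $k$ and $x$ with $G_k(\gamma,C(x))<\infty$. Let $k'\in\{2,\dots,k\}$ minimize $w_{k'}$, so that $w_{k'}\le w_{(k-1)}\le v_k$. Use (8) with $k'$ in place of $k$ and $c_1=C_1(x)$. For $2\le j\le k'$, give the value $C_j(x)$ to the arm with the $(j-1)$-th largest weight among arms $1,\dots,k'-1$. That weight is at most $w_{(j-1)}\le v_j$.

By Lemma B.2(ii), $\underline\nu'\succeq\underline\nu$. By (13),
$$
R(\underline\nu')\le v_kC_1(x)+\sum_{j=2}^kv_jC_j(x)+2\varepsilon\le V\,G_k\bigl(\gamma,C(x)\bigr)+2\varepsilon .
$$
Taking the infimum over $k$, $x$ and $\varepsilon$ concludes the proof. ∎
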